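\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}[1]{\mathrm{E}[ #1 ]}
\newcommand{\PP}[1]{\mathrm{P}\{ #1 \}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Optimal Slowdown up to a Universal Constant in\\
Heterogeneous Dispatching Systems with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ parallel servers with arbitrary rates, to which jobs of known size are irrevocably assigned on arrival. Hyyti{\"a}, Aalto and Penttinen proposed heuristics for reducing the mean slowdown in this system, and we ask how much better one can do. There are three results.
1) For Poisson arrivals, any job size distribution and any load below capacity, an explicit integral gives the minimal mean slowdown \emph{up to a universal constant factor}. The lower bound holds even for schedules that know the future and migrate jobs. The upper bound is attained by a token bucket dispatcher that knows the arrival rate and the size distribution, and feeds shortest-processing-time-product (SPTP) queues.
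2) There are systems with SPTP queues, bounded Pareto job sizes and load $1/2$ in which the earlier Myopic and FPI-$\rho$ heuristics lose a factor $\Omega(\sqrt m)$, and such systems in which FPI-opt loses a factor $\Omega(m^{1/6})$.
3) For arbitrary arrivals no universal constant exists. For every vector of rates, the best competitive ratio of a dispatcher is of the order of the largest rate divided by the average rate.
\end{abstract}

\section{Introduction}

Server pools often combine a few fast machines with many slow ones, and a dispatcher must commit each job to one of them at the moment of arrival. Suppose that the objective is the mean \emph{slowdown}, where the slowdown of a job is its sojourn time divided by its size. The dispatcher then faces a conflict. A job sent to a slow server has a large slowdown even if it never waits. If the slow servers are spared, queues build up at the fast ones.

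Hyyti{\"a}, Aalto and Penttinen \cite{hap} studied this problem under Poisson arrivals. They showed that the \emph{shortest-processing-time-product} (SPTP) discipline minimizes the mean slowdown in a single queue with finitely many job sizes, and they derived its value function. For parallel servers they applied the \emph{first policy iteration} (FPI) to state-independent dispatching. The resulting policies did well in simulations with two and three servers, but their distance from the optimum was not determined.

We determine the optimum up to a constant factor that does not depend on the number of servers, their rates, the load or the job size distribution. The answer is the integral \eqref{eq:phi}. It bounds from below the cost of every schedule, including those that see future arrivals and move jobs between servers. A dispatching policy with SPTP queues matches it up to a constant. This policy passes each size class through a token bucket, sends the smoothed stream to a suitable number of the fastest servers, and leaves the overflow to the single fastest server.

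We then use the formula to show that the Myopic, FPI-$\rho$ and FPI-opt policies of \cite{hap}, with SPTP queues, can be worse than the optimum by a power of the number of servers. Finally, we show that the assumption on the arrivals cannot simply be dropped. For arbitrary arrival sequences, the best possible factor is of the order of the largest rate divided by the average rate.

Section~\ref{sec:lower} gives the model and the lower bound. Section~\ref{sec:tools} collects three lemmas on a single queue and a single job class, from which Section~\ref{sec:dispatch} builds the dispatching policy. Section~\ref{sec:examples} contains the examples, Section~\ref{sec:arbitrary} treats arbitrary arrivals, and Section~\ref{sec:conclusions} sums up.

\subsection{Related Work}

SPTP is due to Yang and de Veciana \cite{yang}, and it is also known as RS \cite{smart}. The closest result to ours is that of Scully \cite{scully}. For \emph{identical} servers and Poisson arrivals, he bounds the gap between the mean slowdown of a dispatching system with SPTP queues and that of one pooled server, and deduces a constant-factor approximation. The dispatcher balances each size class over all servers. This idea goes back to Avrahami and Azar \cite{aa}. Grosof et al.\ \cite{guardrails} used it to minimize the mean sojourn time in heavy traffic, and they also discuss unequal rates.

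With unequal rates, neither half of this approach gives a universal constant. Section~\ref{sec:examples} contains a system in which the pooled server is better than the optimum, and balancing over all servers is worse, each by a factor of order at least $\sqrt m$. We are not aware of an earlier slowdown guarantee for immediate dispatching with general job sizes whose factor is independent of the rates.

Turchetta and Gardner \cite{tg} analyze the slowdown of size-interval policies on heterogeneous servers. Xie et al.\ \cite{card} give a dispatcher for identical FIFO servers that minimizes the mean sojourn time in heavy traffic. It also regulates all queues but one.

In worst-case analysis slowdown is called stretch. On identical servers, constant competitive ratios for the total stretch are known with migration \cite{mrsg} and with a central queue \cite{blm}. Garg and Kumar \cite{gk} study the total sojourn time on servers of unequal rates.

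Some of our tools are standard. Token buckets are a classical device for rate control \cite{berger}. Expressing the slowdown as a sum or integral over size thresholds is as in \cite{mrsg,scully}. That one fixed number of servers suffices for each threshold resembles the near-optimality of a static speed in speed scaling \cite{alw}.

\section{Heterogeneous Servers and Slowdown}
\label{sec:lower}

\subsection{Model}

There are $m$ servers with rates $\nu_1\ge\ldots\ge\nu_m>0$, and the unit of work is chosen so that $\nu_1=1$. Put $\nu_i=0$ for $i>m$, and let
$$
S(n)\triangleq\nu_1+\ldots+\nu_n,
$$
interpolated linearly between the integers. The function $S$ is concave and nondecreasing, and $S(n)\le n$.

The system starts empty. Except in Section~\ref{sec:arbitrary}, jobs arrive in a Poisson process of rate $\lambda$, and their sizes are i.i.d.\ copies of $Y>0$ with $\lambda\E{Y}<S(m)$. Nothing else is assumed about $Y$.

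A job of size $Y$ and sojourn time $T$ has slowdown $\gamma=T/Y$. The system-wide slowdown of \cite{hap} is $S(m)\gamma$, so ratios between policies are the same under both definitions. As in \cite{hap}, a job incurs cost at rate $1/Y$ while present, and performance is measured by the mean cost rate
$$
r\triangleq\limsup_{t\to\infty}\frac1t\,
\mathrm{E}\int_0^t\sum_{j\text{ present at }s}\frac1{Y_j}\,ds .
$$
In equilibrium $r=\lambda\E{\gamma}$ by Little's result, and by the mean slowdown we always mean $r/\lambda$.

A \emph{dispatching policy} assigns each job on arrival, knowing its size and the past, and never moves it. A \emph{schedule} is more general. It may know all future arrivals and may preempt and migrate jobs freely, provided that a job uses one server at a time. Under any schedule, $n$ jobs together are served at rate at most $S(n)$.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

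\subsection{Lower Bound}

Let
$$
\rho(x)\triangleq\lambda\E{Y;\,Y<x},\qquad
\sigma^2(x)\triangleq\lambda\E{Y^2;\,Y<x},
$$
and let $x_0\triangleq\sup\{x:\rho(x)\le1/2\}\in(0,\infty]$. By left continuity, $\rho(x_0)\le1/2$. Define
\begin{equation}\label{eq:h}
h(x)\triangleq\min_{n}\left(n+\frac{\sigma^2(x)}{x\,(S(n)-\rho(x))}\right),
\end{equation}
where $n$ runs over the integers $1\le n\le m$ with $S(n)>\rho(x)$, and
\begin{equation}\label{eq:phi}
\Phi\triangleq\lambda+\int_{x_0}^\infty\frac{h(x)}{x^2}\,dx .
\end{equation}
To read \eqref{eq:h}, suppose that the jobs smaller than $x$ use the $n$ fastest servers. The first term counts the jobs in service, and the second is of the order of the backlog measured in units of $x$. The function $xh(x)$ is nondecreasing. Since $\sigma^2(x)\le x\rho(x)$, the function $h$ is bounded and $\Phi$ is finite.

\begin{theorem}\label{thm:lower}
Under Poisson arrivals, every schedule has $r\ge\Phi/69$.
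\end{theorem}

\begin{IEEEproof}
Fix $x>0$ and write $\rho=\rho(x)$, $\sigma^2=\sigma^2(x)$. Consider only the jobs of initial size less than $x$. Let $N(t)$ be their number at time $t$ and $A(s,t)$ their work arriving in $(s,t]$. Put
$$
\bar n=\bar n(x)=\liminf_{t\to\infty}\frac1t\,\mathrm{E}\int_0^tN(s)\,ds .
$$
We show that $\bar n\ge\rho$, and that $\bar n\ge h(x)/68$ if $x>x_0$. We may assume that $\bar n<\infty$.

Work that arrives in a window of length $\tau$ is either served in the window or present at its end. Hence
\begin{equation}\label{eq:window}
A(t,t+\tau)\le xN(t+\tau)+\int_t^{t+\tau}S(N(s))\,ds .
\end{equation}
Take expectations and average over $t$ along horizons that attain the lower limit. Jensen's inequality gives $\rho\tau\le x\bar n+\tau S(\bar n)$. Letting $\tau\to\infty$, we obtain $\rho\le S(\bar n)\le\bar n$.

Now let $x>x_0$, so that $\bar n>1/2$. Put $\xi=A(t,t+\tau)-\rho\tau$. The quantity $S(\bar n+N)-\rho$ is nonnegative and at least $S(N)-\rho$, so \eqref{eq:window} implies
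$$
\xi^+\le xN(t+\tau)+\int_t^{t+\tau}\bigl(S(\bar n+N(s))-\rho\bigr)\,ds .
$$
The same averaging gives
\begin{equation}\label{eq:fluct}
\E{\xi^+}\le x\bar n+\tau\,(S(2\bar n)-\rho).
\end{equation}
Choose $\tau$ so that $\sigma^2\tau=(8x\bar n)^2$, which exceeds $x^2$. The centered compound Poisson variable $\xi$ has $\E{\xi^2}=\sigma^2\tau$ and
$$
\E{\xi^4}\le3(\sigma^2\tau)^2+x^2\sigma^2\tau\le4(\sigma^2\tau)^2 .
$$
By H{\"o}lder's inequality,
$$
\E{\xi^+}=\frac{\E{|\xi|}}2\ge\frac{\E{\xi^2}^{3/2}}{2\,\E{\xi^4}^{1/2}}\ge2x\bar n .
$$
Thus \eqref{eq:fluct} gives $S(2\bar n)-\rho\ge\sigma^2/(64x\bar n)>0$. The integer $n=\min\{m,\lceil2\bar n\rceil\}$ satisfies $S(n)\ge S(2\bar n)$ and $n\le4\bar n$. Using it in \eqref{eq:h} shows that $h(x)\le68\bar n$.

Finally, $1/y=\int_y^\infty x^{-2}dx$, so Fatou's lemma gives $r\ge\int_0^\infty\bar n(x)x^{-2}dx$. As $\int_0^\infty\rho(x)x^{-2}dx=\lambda$, the two bounds on $\bar n$ give $r\ge\lambda$ and $68r\ge\Phi-\lambda$.
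\end{IEEEproof}

\section{Single Queue and Single Job Class}
\label{sec:tools}

Fix a grid $x_k>0$, $k\in\mathbb Z$, with $x_{k+1}=2x_k$. A job is in \emph{class} $k$ if its initial size lies in $[x_{k-1},x_k)$. We will use
\begin{equation}\label{eq:geom}
\sum_{k:\,x_k>y}\frac1{x_k}\le\frac2y,\qquad
\sum_{k:\,x_k>y}\frac1{x_k^2}\le\frac4{3y^2}.
\end{equation}

\subsection{SPTP Queue}

SPTP serves the job with the least index $\Delta\Delta^*$, where $\Delta$ is the remaining and $\Delta^*$ the initial size. Consider an SPTP server of rate $\nu$ that is empty at time $0$ and has arbitrary input. Let $I_k(s,t)$ be the work of classes $\le k$ that it receives in $(s,t]$, and put
$$
U_k(t)\triangleq\sup_{0\le s\le t}\bigl(I_k(s,t)-\nu(t-s)\bigr).
$$
Let $\chi_k(t)$ be the indicator that a class $k$ job is present, and let $J(t)$ be the number of arrivals up to time $t$.

\begin{lemma}\label{lem:sptp}
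At time $t$, the class $k$ jobs incur cost at rate at most
\begin{equation}\label{eq:classcost}
\chi_k(t)\left(\frac{10}{x_k}+\frac{8\,U_k(t)}{x_k^2}\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:presence}
\int_0^t\sum_k\frac{\chi_k(s)}{x_k}\,ds\le\frac{4J(t)}{\nu}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We use the usual relevant-work argument (cf.\ \cite{smart}). Call a job $x$-urgent if its index is below $x^2$. A job of initial size less than $x$ is always $x$-urgent. Any other job can become $x$-urgent only by being served when no $x$-urgent job is present, and it then has $\Delta<x$. So each period during which $x$-urgent jobs are continuously present involves at most one such job, and in this period the server works only on $x$-urgent jobs.

With $x=x_k$, this shows that the remaining work of class $k$ is at most $U_k(t)+x_k$. With $x=x_{k-1}$, it shows that all class $k$ jobs except at most one have $\Delta\ge x_{k-1}^2/x_k=x_k/4$. Hence at most $5+4U_k(t)/x_k$ of them are present. Each has cost rate at most $2/x_k$, which proves \eqref{eq:classcost}.

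Let $y$ be the least initial size present. The job in service has $\Delta\Delta^*\le y^2$, so the integrand in \eqref{eq:presence} is at most $2/y\le2/\sqrt{\Delta\Delta^*}$. Over the whole service of one job, the last expression integrates to $4/\nu$.
\end{IEEEproof}

\subsection{Weighted Round-Robin}

Let $a=(a_i)$ be a probability vector with $n$ positive entries, and consider a stream of jobs of size at most $x$. The following rule is a weighted form of the balancing in \cite{aa,guardrails}.

\begin{defn}[WRR$(a,x)$]
Let $W_i$ be the work of the stream sent to server $i$ so far. The next job goes to the lowest-numbered server that attains
$$
\theta\triangleq\min_{i:\,a_i>0}(W_i+x)/a_i .
$$
\end{defn}

\begin{lemma}\label{lem:wrr}
At all times,
\begin{equation}\label{eq:wrr}
a_i\theta-x\le W_i\le a_i\theta .
\end{equation}
In any time interval, a server with $a_i>0$ receives at most $a_i$ times the work of the stream plus $(1+a_in)x$. These error terms sum to $2nx$.
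\end{lemma}

\begin{IEEEproof}
The left inequality follows from the definition of $\theta$. The right one holds initially and just after server $i$ receives a job, and $\theta$ never decreases. Summing, the total $W=\sum_iW_i$ satisfies $\theta-nx\le W\le\theta$. Hence $-x\le W_i-a_iW\le a_inx$. Apply this at both ends of the interval.
\end{IEEEproof}

\subsection{Token Bucket}

Let $A(s,t)$ be the work arriving in $(s,t]$ in a compound Poisson stream with job sizes less than $x$. Let $\mu$ and $\psi$ be its mean and variance per unit time, and put $\tilde A(s,t)=A(s,t)-\mu(t-s)$. For $\delta>0$ and either sign,
\begin{equation}\label{eq:pk}
\mathrm{E}\sup_{0\le s\le t}\bigl(\pm\tilde A(s,t)-\delta(t-s)\bigr)\le\frac{\psi}{2\delta}.
\end{equation}
With the plus sign, the supremum is the backlog of an initially empty M/G/1 queue, and \eqref{eq:pk} follows from the Pollaczek--Khinchin formula. With the minus sign, use $\E{e^{-\beta\tilde A(0,t)}}\le e^{\beta^2\psi t/2}$ for $\beta>0$. The maximal inequality in reversed time then shows that the supremum exceeds $z$ with probability at most $e^{-2\delta z/\psi}$.

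\begin{defn}[Token bucket]
A bucket with \emph{margin} $\alpha\ge0$ starts empty, and its content $Z(t)$ grows without limit at rate $c=(\mu-\alpha)^+$. An arriving job of size $y\le Z$ \emph{conforms} and removes $y$ from the bucket. Any other job \emph{overflows} and removes nothing.
\end{defn}

The conforming work in $(s,t]$ is $c(t-s)+Z(s)-Z(t)$. It therefore differs from $c(t-s)$ by at most $\delta(t-s)+D$, where
\begin{equation}\label{eq:D}
D\triangleq\sup_{0\le s\le t}\bigl(|Z(t)-Z(s)|-\delta(t-s)\bigr).
\end{equation}

\begin{lemma}\label{lem:bucket}
For all $t\ge0$ and $\delta>0$,
$$
\E{D}\lesssim x+\frac{\psi}{\alpha+\delta}\,\log\Bigl(2+\frac\alpha\delta\Bigr).
$$
\end{lemma}

The proof is in the Appendix. For $\alpha>0$, the bound grows only logarithmically as the spare rate $\delta$ tends to zero. This will allow us to take spare capacity away from small jobs and give it to larger ones.

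\section{Dispatching Problem}
\label{sec:dispatch}

The lower bound chooses the number of servers separately for each threshold $x$. A policy must meet all thresholds at once, although a small job contributes to the backlog at every larger threshold.

If $x_0=\infty$, our policy sends every job to server 1. Otherwise we use the grid $x_k=2^kx_0$ and write
$$
\rho_k=\rho(x_k),\quad\sigma_k^2=\sigma^2(x_k),\quad H_k=x_kh(x_k).
$$
Let $n_k$ attain the minimum in \eqref{eq:h} at $x_k$. The work of class $k$ has mean $\mu_k=\rho_k-\rho_{k-1}$ and variance $\psi_k=\sigma_k^2-\sigma_{k-1}^2$ per unit time.

\subsection{Capacity Allocation}

For $k\ge1$, define
$$
e_k\triangleq S(n_k+1)-\rho_k,\qquad
\eta_k\triangleq\tfrac18\min\{1,e_1,\ldots,e_k\}.
$$
The sequence $\eta_k$ is positive and nonincreasing, and it is at most a fraction of the rate of server 1. The next lemma shows that this much spare capacity is nevertheless enough for the fluctuations of all classes $\le k$.

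\begin{lemma}\label{lem:slack}
For $k\ge1$, we have $\sigma_k^2/\eta_k\le16H_k$.
\end{lemma}

\begin{IEEEproof}
First, $\sigma_k^2\le x_k\rho_k\le x_kn_k\le H_k$. Next let $1\le j\le k$. Since the rates are nonincreasing,
$$
\rho_k-\rho_j\le S(n_k)-\rho_j\le S(n_j)-\rho_j+n_k\nu_{n_j+1}\le n_ke_j .
$$
Hence $\sigma_k^2\le\sigma_j^2+x_kn_ke_j$, and
$$
\sigma_k^2/e_j\le H_j+x_kn_k\le2H_k .
$$
The claim follows from the definition of $\eta_k$.
\end{IEEEproof}

For $1\le l\le k$, put
\begin{gather*}
\alpha_l\triangleq\sum_{j>l}2^{l-j}(\eta_{j-1}-\eta_j),\qquad
c_l\triangleq(\mu_l-\alpha_l)^+,\\
\delta_{lk}\triangleq2^{l-k}\eta_k .
\end{gather*}
Here $\alpha_l$ is the margin of the bucket of class $l$, and $\delta_{lk}$ is the spare rate that class $l$ keeps once the classes up to $k$ have been placed. Summing the geometric and telescoping series gives
\begin{equation}\label{eq:three}
\begin{gathered}
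\sum_{l\ge k}\alpha_l\le\eta_k,\qquad
\sum_{l=1}^k\delta_{lk}\le2\eta_k,\\
\alpha_l+\delta_{lk}\ge2^{l-k}\eta_l .
\end{gathered}
\end{equation}
For the last inequality, keep only the terms $j\le k$ in $\alpha_l$.

For the overflow and the jobs smaller than $x_0$, we reserve at server 1 the rate
$$
Q_k\triangleq\rho_k-\sum_{l=1}^kc_l+\sum_{l>k}\alpha_l+3\eta_k .
$$
Since $\mu_k-c_k\le\alpha_k$, the sequence $Q_k$ is nonincreasing, and $Q_1\le\rho_0+4\eta_1\le1$.

\begin{lemma}\label{lem:pack}
There are probability vectors $a_k=(a_{1k},\ldots,a_{mk})$, $k\ge1$, with $a_{ik}=0$ for $i>n_k+1$, such that for all $i$ and $k$,
\begin{equation}\label{eq:pack}
\mathbf 1_{\{i=1\}}Q_k+\sum_{l=1}^ka_{il}(c_l+\delta_{lk})\le\nu_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that $a_1,\ldots,a_{k-1}$ have been chosen, and let
$$
F_i=\nu_i-\mathbf 1_{\{i=1\}}Q_k-\sum_{l=1}^{k-1}a_{il}(c_l+\delta_{lk}).
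$$
Then $F_i\ge0$. For $k=1$ this is because $Q_1\le1$. For $k>1$ it follows from \eqref{eq:pack} at $k-1$, as $Q_k$ and $\delta_{lk}$ are nonincreasing in $k$. By \eqref{eq:three} and $\delta_{kk}=\eta_k$,
\begin{align*}
\sum_{i\le n_k+1}F_i
&\ge S(n_k+1)-Q_k-\sum_{l=1}^{k-1}(c_l+\delta_{lk})\\
&\ge e_k+c_k-5\eta_k\ \ge\ c_k+\delta_{kk}.
\end{align*}
Take $a_{ik}$ proportional to $F_i$ for $i\le n_k+1$.
\end{IEEEproof}

\subsection{TBO Dispatching Policy}

\begin{defn}[TBO]
The \emph{token-bucket-with-overflow} policy keeps a bucket with margin $\alpha_k$ for each class $k\ge1$. The conforming jobs of class $k$ are assigned by WRR$(a_k,x_k)$, with separate counters for each class. Overflowing jobs and jobs smaller than $x_0$ go to server 1.
\end{defn}

Let $U_{ik}$ and $\chi_{ik}$ denote the quantities $U_k$ and $\chi_k$ at server $i$.

\begin{prop}\label{prop:backlog}
Under TBO, for all $k\ge1$ and $t\ge0$,
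$$
\sum_i\E{U_{ik}(t)}\lesssim\sum_{l=1}^k(k-l+1)\,2^{k-l}H_l .
$$
\end{prop}

\begin{IEEEproof}
All sums over $l$ run from $1$ to $k$. Let $D_l$ be the variable \eqref{eq:D} for bucket $l$ with $\delta=\delta_{lk}$. By Lemma~\ref{lem:wrr}, the conforming class $l$ work that server $i$ receives in $(s,t]$ is at most
$$
a_{il}(c_l+\delta_{lk})(t-s)+a_{il}D_l+\varepsilon_{il},
$$
where $\varepsilon_{il}\ge0$ and $\sum_i\varepsilon_{il}\le2(n_l+1)x_l\le4H_l$.

Let $A(s,t)$ be the total arriving work of classes $\le k$, and put
$$
G=\sup_{0\le s\le t}\bigl(A(s,t)-(\rho_k+\eta_k)(t-s)\bigr).
$$
What remains of $A(s,t)$ after removing the conforming work goes to server 1. It amounts to at most
\begin{multline*}
A(s,t)-\sum_l\bigl((c_l-\delta_{lk})(t-s)-D_l\bigr)\\
\le Q_k(t-s)+G+\sum_lD_l .
\end{multline*}
By \eqref{eq:pack}, the coefficients of $t-s$ at server $i$ add up to at most $\nu_i$. Therefore
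\begin{equation}\label{eq:path}
\sum_iU_{ik}(t)\le G+2\sum_lD_l+4\sum_lH_l .
\end{equation}

By \eqref{eq:pk} and Lemma~\ref{lem:slack}, $\E{G}\le8H_k$. Furthermore,
$$
\log(2+\alpha_l/\delta_{lk})\le k-l+1+\alpha_l/\eta_k .
$$
Lemma~\ref{lem:bucket} and the last inequality in \eqref{eq:three} thus give
$$
\E{D_l}\lesssim x_l+(k-l+1)\,2^{k-l}\frac{\psi_l}{\eta_l}+\frac{\psi_l}{\eta_k}.
$$
Here $x_l\le H_l$. By Lemma~\ref{lem:slack}, $\psi_l/\eta_l\le16H_l$ and $\sum_l\psi_l/\eta_k\le16H_k$. Substitute these bounds into \eqref{eq:path}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that TBO with SPTP queues has $r\le C\Phi$, for all server rates and every Poisson input with $\lambda\E{Y}<S(m)$.
\end{theorem}

\begin{IEEEproof}
The classes $k\le0$ go to server 1 and have total load at most $1/2$. So \eqref{eq:pk} gives $\E{U_{1k}(t)}\le\sigma_k^2$ for $k\le0$, and \eqref{eq:geom} gives $\sum_k\sigma_k^2/x_k^2\le4\lambda/3$. By \eqref{eq:classcost} and \eqref{eq:presence}, these classes contribute at most $40\lambda+32\lambda/3$ to $r$. If $x_0=\infty$, the same argument covers all classes of an arbitrary grid, and we are done.

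A class $k\ge1$ uses at most $n_k+1$ servers, and $(n_k+1)/x_k\le2H_k/x_k^2$. We have $x_k^2=4^{k-l}x_l^2$. Hence \eqref{eq:classcost} and Proposition~\ref{prop:backlog} bound the expected cost rate of all classes $k\ge1$, at any time, by a constant times
$$
\sum_{l\ge1}\frac{H_l}{x_l^2}\sum_{k\ge l}(k-l+1)\,2^{l-k}
=4\sum_{l\ge1}\frac{H_l}{x_l^2}.
$$
As $xh(x)$ is nondecreasing,
$$
\frac{H_l}{x_l^2}\le\frac83\int_{x_l}^{x_{l+1}}\frac{h(x)}{x^2}\,dx ,
$$
and summing over $l$ finishes the proof.
\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give:

\begin{corollary}
Under Poisson arrivals with $\lambda\E{Y}<S(m)$, the minimal mean slowdown of dispatching to SPTP queues is within an absolute constant factor of $\Phi/\lambda$. A central queue, migration and knowledge of the future together reduce it by at most an absolute constant factor.
\end{corollary}

\section{Examples}
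\label{sec:examples}

Take one server of rate $1$ and $M=m-1\ge8$ servers of rate $1/M$, all using SPTP. Job sizes are bounded Pareto, with density $f(x)\propto x^{-7/2}$ on $[1,P]$, where $P\ge2$. Choose $\lambda\E{Y}=1$, so that the system load is $1/2$. Then $3/5\le\lambda\le1$ and $\sigma^2(x)\le3$, and for $1\le x\le P$,
\begin{equation}\label{eq:pareto}
1-\rho(x)=\frac{x^{-3/2}-P^{-3/2}}{1-P^{-3/2}}\ge x^{-3/2}-P^{-3/2}.
\end{equation}

\subsection{Optimal Slowdown}

For $1\le x\le P/2$, taking $n=1$ in \eqref{eq:h} gives $h(x)\le1+6\sqrt x$. For any $x\ge1$, taking $n=1+\lceil\sqrt{M/x}\,\rceil$ gives $h(x)\le2+4\sqrt{M/x}$. Since $x_0\ge1$,
\begin{equation}\label{eq:phiex}
\Phi\lesssim1+\sqrt M\,P^{-3/2}.
\end{equation}

For $P=2$ this order is exact, because on $[2,4]$ we have $h(x)\ge\min_{j>0}(j+M/(4j))=\sqrt M$. The optimal mean slowdown is then $\Theta(\sqrt m)$. By comparison, a pooled server of rate 2 achieves $O(1)$ by processor sharing. Splitting the work in proportion to the rates gives $\Omega(m)$, since half of the work goes to the slow servers.

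\subsection{FPI and Myopic Policies}

We recall the policies of \cite{hap}. FPI starts from a random split of the arrivals, and assigns each job to the queue whose value function under that split increases least. Let $p$ be the probability of server 1 in the split. In the present system, FPI-$\rho$ has $p=1/2$. FPI-opt starts from the split that is optimal for LIFO queues, which has $p=\sqrt M/(1+\sqrt M)$. The Myopic policy ignores future arrivals, which amounts to setting the arrival rates in all value functions to zero. For it we put $p=0$.

For a state $\bz$ of server 1, let $\tilde\Delta_j=\sqrt{\Delta_j\Delta_j^*}$. Let $u(x)$ be the remaining work of the jobs with $\tilde\Delta_j<x$, and let $u$ be the whole backlog. Put $d(x)=1-p\rho(x)$ and
$$
g(x)=\frac{p\lambda f(x)}{x\,d(x)^2}=\frac{(1/d)'(x)}{x^2}.
$$
The SPTP value function for slowdown is \cite[Proposition~3]{hap}
\begin{multline*}
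v_\bz-v_0=\sum_j\frac1{\Delta_j^*}\biggl(\frac{u(\tilde\Delta_j)}{d(\tilde\Delta_j)}
+\frac2{\Delta_j^*}\int_0^{\tilde\Delta_j}\frac{x\,dx}{d(x)}\biggr)\\
+\frac12\int_0^\infty g(x)\biggl(u(x)^2+\sum_{j:\,\tilde\Delta_j>x}\frac{x^4}{(\Delta_j^*)^2}\biggr)dx .
\end{multline*}

\begin{prop}\label{prop:fpi}
Let $\kappa=\max_{1\le x\le P}1/(x\,d(x))$. In the system above, each of the three policies has
$$
r\ge\frac{M}{12\kappa P^2}-1 .
$$
\end{prop}

\begin{IEEEproof}
Apart from ties, which have probability zero, a new job of size $y$ increases the value function of server 1 by
\begin{align*}
\omega={}&\frac{u(y)}{y\,d(y)}+\sum_{j:\,\tilde\Delta_j>y}\frac{y}{\Delta_j^*\,d(\tilde\Delta_j)}
+\frac2{y^2}\int_0^y\frac{x\,dx}{d(x)}\\
&+\frac1{2y^2}\int_0^yx^4g(x)\,dx+\int_y^Pg(x)\Bigl(y\,u(x)+\frac{y^2}2\Bigr)dx .
\end{align*}
Since $1/\Delta_j^*=\Delta_j/\tilde\Delta_j^2$, the first two terms sum to at most $\kappa u$. The next two sum to at most $3/(2d(y))\le3\kappa y/2$. Integration by parts gives
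$$
\int_y^Pg(x)\,dx\le\frac\kappa P+2\kappa\Bigl(\frac1y-\frac1P\Bigr)\le\frac{2\kappa}y .
$$
Hence $\omega\le3\kappa(u+y)$. At a slow server the increase is $M$ times an expression of the same form, in which all terms are nonnegative and the third is at least 1. So every job is sent to server 1 as long as
$$
u<K\triangleq M/(3\kappa)-P .
$$

We may assume that $K>2P$, as the claim is trivial otherwise. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$, with $\varphi''=1$ on $(0,K/2)$, $\varphi''=-1$ on $(K/2,K)$, and $\varphi$ constant on $[K,\infty)$. The drift of $\varphi(u)$ is zero when $u\ge K$. When $u<K$, since $\lambda\E{Y}=1$, the drift is
$$
\lambda\,\E{\varphi(u+Y)-\varphi(u)-Y\varphi'(u)}.
$$
This equals $\lambda\E{Y^2}/2$ for $u\le K/2-P$, and it is never below $-\lambda\E{Y^2}/2$. As $\varphi$ is bounded, the long-run mean drift is zero. Thus $u>K/2-P$ for a long-run expected fraction of time of at least $1/2$. The cost rate is always at least $u/P^2$, so $r\ge(K-2P)/(4P^2)$, which implies the claim.
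\end{IEEEproof}

\begin{corollary}
Consider the system above.
\begin{enumerate}
\item[(a)] If $P=2$, then TBO has mean slowdown $\Theta(\sqrt m)$, while Myopic and FPI-$\rho$ have $\Omega(m)$.
\item[(b)] If $P=M^{1/3}$, then TBO has mean slowdown $O(1)$, while Myopic and FPI-$\rho$ have $\Omega(m^{1/3})$ and FPI-opt has $\Omega(m^{1/6})$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The claims on TBO follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} and the estimates of $\Phi$ above. If $p\le1/2$, then $\kappa\le2$. For FPI-opt in case (b) we have $1-p=pP^{-3/2}$. Then \eqref{eq:pareto} gives $d(x)\ge p\,x^{-3/2}$, so $\kappa\le2M^{1/6}$. Now apply Proposition~\ref{prop:fpi}.
\end{IEEEproof}

\section{Arbitrary Arrivals}
\label{sec:arbitrary}

Now let the input be any finite sequence of jobs, and let $\OPT$ be the least total slowdown over all schedules. An online dispatching policy, together with online disciplines at the servers, is \emph{$c$-competitive} if its expected total slowdown is at most $c\cdot\OPT+c'$ for every input, where $c'$ does not depend on the input. Write $S=S(m)$ and
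$$
R\triangleq m/S ,
$$
which is the largest rate divided by the average rate.

\subsection{Lower Bound}

\begin{theorem}\label{thm:advlower}
For every vector of rates, a $c$-competitive dispatching policy, deterministic or randomized, has $c\ge R$.
\end{theorem}

\begin{IEEEproof}
Let $b=1/\nu_m$. In this proof, the terms $O(1)$ depend only on $c$ and the rates.

\emph{Step 1: the policy cannot fall behind.}
Consider an input with job sizes at most 1 that some schedule completes by time $t$. Let $V$ be the unfinished work of the policy at time $t$. We claim that $\E{V}=O(1)$.

Append unit jobs at the times $t+j/S$, $j=1,\ldots,J$. The unfinished work of the policy stays at least $V-1$ for a time $J/S$. Its cost rate is at least its unfinished work, so its expected cost is at least $(\E{V}-1)J/S$.

Offline, assign the appended jobs by WRR$(a,1)$ with $a_i=\nu_i/S$, and serve them in FIFO order. By Lemma~\ref{lem:wrr}, no backlog exceeds $m+2$, so each of these jobs has slowdown at most $(m+2)b$. Letting $J\to\infty$ gives $\E{V}\le1+cS(m+2)b$.

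\emph{Step 2: a batch must be spread over all servers.}
Count time from the first arrival. Release $n$ unit jobs at time 0, and put $T=n/S$. Giving at most $\lceil\nu_iT\rceil$ of them to server $i$ completes them by time $T+b$. Let $u_i$ be the total processing time of those that the policy sends to server $i$. Step 1 gives
\begin{equation}\label{eq:batch}
\E{u_i}\le T+O(1).
\end{equation}

\emph{Step 3: small jobs must be spread as well.}
After the batch, release $q$ jobs of size $y=T/q\le1$ at the times $y,2y,\ldots,T$. The policy is online, so \eqref{eq:batch} still holds. The total work is now $ST'$, where $T'=T+T/S$.

Offline, server 1 serves each small job on arrival and then at most $\lceil T'-T\rceil$ unit jobs. Each server $i>1$ serves at most $\lceil\nu_iT'\rceil$ unit jobs. Everything is complete by time $T'+2b$, and
$$
\OPT\le q+n(T'+2b).
$$

Let $w_i$ be the total processing time of the small jobs that the policy sends to server $i$. By Step 1, $\E{u_i+w_i}\le T'+O(1)$ for every $i$. Since $\sum_i\nu_i(u_i+w_i)=ST'$, it follows that also $\E{u_i+w_i}\ge T'-O(1)$ for every $i$. With \eqref{eq:batch}, this gives $\E{w_i}\ge T/S-O(1)$. The expected total slowdown of the small jobs is therefore at least
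$$
\sum_i\frac{\E{w_i}}y\ge q\Bigl(R-\frac{O(1)}T\Bigr).
$$
Let $q\to\infty$ and then $n\to\infty$.
\end{IEEEproof}

The offline schedules in this proof do not migrate jobs, so the loss is due only to not knowing the future. For the rates of Section~\ref{sec:examples}, $R=m/2$.

\subsection{Upper Bound}

\begin{theorem}\label{thm:advupper}
Let $x_k=2^k$, and assign each class $k$ separately by WRR$(a,x_k)$ with $a_i=\nu_i/S$. With SPTP queues, the total slowdown is $\lesssim R\cdot\OPT$ for every input.
\end{theorem}

\begin{IEEEproof}
Let $J_i$ of the $J$ jobs go to server $i$. Every slowdown is at least 1, so $\OPT\ge J$. Let $V_k(t)$ be the backlog of a single server of rate $S$ fed by the classes $\le k$. Every schedule has at least this much unfinished work in these classes, so \eqref{eq:geom} gives
$$
\int_0^\infty\sum_k\frac{V_k(t)}{x_k^2}\,dt\le\frac43\,\OPT .
$$
By Lemma~\ref{lem:wrr}, $U_{ik}\le a_iV_k+2(1+a_im)x_k$. Lemma~\ref{lem:sptp} now bounds the total slowdown by a constant times
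$$
\OPT+\sum_i(1+a_im)\frac{J_i}{\nu_i}=\OPT+RJ+\sum_i\frac{J_i}{\nu_i}.
$$

As $R\ge1$, it remains to bound the last sum. Consider one class, with sizes in $[x/2,x)$, final counters $W_i$ and total work $W$. The servers it has used are $1,\ldots,q$ for some $q$. For these servers $W_i\ge x/2$, so \eqref{eq:wrr} gives $a_i\theta\le3W_i$. Since $a_1+\ldots+a_q\ge q/m$, we get $q\theta\le3mW$. Using \eqref{eq:wrr} again,
$$
\sum_i\frac{W_i}{\nu_i}\le\frac{q\theta}S\le3RW .
$$
The class has at most $2W_i/x$ jobs at server $i$ and at least $W/x$ jobs in all. Summing over the classes gives $\sum_iJ_i/\nu_i\le6RJ$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

Under Poisson arrivals, the minimal mean slowdown of a heterogeneous size-aware dispatching system with SPTP queues equals $\Phi/\lambda$ up to a universal constant, and no schedule does better by more than a constant factor. The Myopic, FPI-$\rho$ and FPI-opt policies of \cite{hap} can miss this value by a power of the number of servers. In our examples they do so because they use the slow servers only after a long queue has formed at the fast one. For arbitrary arrivals, the best competitive ratio of immediate dispatching is of the order of the largest rate divided by the average rate.

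We have not optimized the constants, and the one in Theorem~\ref{thm:upper} is large. The theorem therefore does not say that TBO beats FPI in a given small system. TBO also needs the arrival rate and the job size distribution, as FPI does. The exact worst-case order of the loss of the FPI policies remains open.

\appendix[Proof of the Token Bucket Bound]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bucket}]
If $c=0$, then $Z\equiv0$ and $D=0$. So let $c=\mu-\alpha>0$, and define
$$
\hat Z(t)=\sup_{0\le u\le t}\bigl(-\tilde A(u,t)-\alpha(t-u)\bigr).
$$
This process grows at rate $c$, and jumps from $z$ to $(z-y)^+$ when a job of size $y$ arrives.

For every $u\le t$ we have $Z(t)\ge c(t-u)-A(u,t)$, so $Z\ge\hat Z$. Let $u$ be the time of the last overflow up to $t$, or $u=0$ if there has been none. Then $Z(u)<x$ and $Z(t)=Z(u)+c(t-u)-A(u,t)$, so $Z\le\hat Z+x$. Hence $D\le x+\hat D$, where $\hat D$ is defined by \eqref{eq:D} with $\hat Z$ in place of $Z$.

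\emph{Case $\delta\ge2\alpha$.}
Splitting the supremum in $\hat Z(t)$ at $u=s$ shows that
$$
|\hat Z(t)-\hat Z(s)|\le\alpha(t-s)+\sup_{s\le u\le t}|\tilde A(u,t)| .
$$
Therefore
$$
\hat D\le\sup_{0\le u\le t}\bigl(|\tilde A(u,t)|-\delta(t-u)/2\bigr),
$$
and \eqref{eq:pk} gives $\E{\hat D}\le2\psi/\delta\le3\psi/(\alpha+\delta)$.

\emph{Case $\delta<2\alpha$.}
Put $\beta=\alpha/\psi$. The tail bound stated after \eqref{eq:pk} gives $\PP{\hat Z(s)>z}\le e^{-2\beta z}$ for every $s$. Thus $\E{\hat Z(s)}\le1/(2\beta)$ and $\E{e^{\beta\hat Z(s)}}\le2$.

Write $\hat Z(s)=cs-A(0,s)+\Lambda(s)$, where $\Lambda$ increases by $(y-z)^+$ when a job of size $y$ finds $\hat Z=z$. Over an interval of length at most $\ell$, the mean increase of $\Lambda$ is at most $\alpha\ell+1/(2\beta)$. Since
$$
e^{\beta(z-y)^+}-\beta(y-z)^+\le e^{\beta(z-y)},
$$
the process $e^{\beta\hat Z}-\beta\Lambda$ has drift at most $e^{\beta\hat Z}(-\beta\alpha+\beta^2\psi/2)\le0$, and so it is a supermartingale. Stop it when $\hat Z$ first reaches level $z$ in the interval. This shows that $\hat Z$ reaches $z$ in the interval with probability at most
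$$
(3+\beta\alpha\ell)\,e^{-\beta z}.
$$

As $\hat Z\ge0$, we have $\hat D\le\sup_{0\le s\le t}(\hat Z(s)-\delta(t-s))$. Divide $[0,t]$, going backwards from $t$, into intervals of length $\ell=1/(\beta\delta)$, numbered $j=0,1,\ldots$, of which the last may be shorter. If $\hat D>z$, then $\hat Z$ exceeds $z+j/\beta$ in interval $j$ for some $j$. Hence
$$
\PP{\hat D>z}\le\sum_{j\ge0}\Bigl(3+\frac\alpha\delta\Bigr)e^{-\beta z-j}
\le\Bigl(6+\frac{2\alpha}\delta\Bigr)e^{-\beta z}.
$$
Integrating the smaller of this bound and 1 gives
$$
\E{\hat D}\le\frac\psi\alpha\Bigl(1+\log\Bigl(6+\frac{2\alpha}\delta\Bigr)\Bigr).
$$
Since $\psi/\alpha\le3\psi/(\alpha+\delta)$ in this case, the lemma follows.
\end{IEEEproof}

\end{document}
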